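\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{{\bf E}}
\def\x{{\mathbf x}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{oracle}{ORACLE}
{\theoremstyle{definition}\newtheorem{remark}{Remark}}

\begin{document}
\title{Independence clustering (from $2N$ averages)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independence clustering asks for the finest partition of $N$ time series into mutually independent groups. For stationary ergodic series and a known number $k$ of groups, Ryabko gave a consistent algorithm that makes $N^{2k-2}$ adaptively chosen calls to an estimator of mutual information. We obtain the same consistency, under the same assumptions, from $2N$ time averages of bounded functions. The functions are drawn at random before the data are seen, and the partition is computed from the averages in time polynomial in $N$, whatever $k$ is. The number of averages is of optimal order for $2\le k\le N/2$. For known distributions and unknown $k$ it is optimal to within one. In contrast, an algorithm that fixes its mutual-information queries in advance needs exponentially many of them.
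\end{abstract}

\section{Introduction}
Given many simultaneously recorded signals, such as asset prices or measurements of brain activity, one often wants to know which groups of them can be studied separately. Ryabko \cite{R17} posed this question in the following form.

{\em Partition a set $S=\{\x_1,\dots,\x_N\}$ of random variables, or of time series, into as many clusters as possible, subject to the clusters being mutually independent.}

The main theorem of that paper \cite[Theorem 3]{R17} concerns a jointly stationary ergodic sample of length $n$. If the number $k$ of clusters is known, then the algorithm CLINk is almost surely correct for all large $n$, and makes at most $N^{2k-2}$ calls to an estimator of a quantity called sum-information. One such call is already expensive. On a partition of $S$ it reads the whole sample and tabulates joint frequencies of all the series, and the table has at least $2^N$ cells even for binary data. Moreover, each call may depend on the results of the previous ones. A covariance matrix is a far simpler summary, consisting of $O(N^2)$ averages that are fixed in advance. But it misses any dependence that does not show in pairs, such as a parity constraint.

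We show that the general problem can be solved from a summary smaller than a covariance matrix. There are three steps. First, the past of each series is encoded by one bounded number, and the observations are given a random exponential weight. The blocks of the weighted covariance matrix are then exactly the clusters. Second, this matrix is compressed into one vector $z\in\R^N$, which can be computed from $2N$ averages. Its coordinates sum to zero on every cluster, and they satisfy no other integer relations than the ones this implies. Third, these relations are recovered by lattice reduction. The last step never has to decide whether an estimated quantity is zero, so it needs no rate of convergence.

\medskip\noindent{\bf The main results} are as follows.
\begin{itemize}
\item Under stationary ergodic sampling with $k$ known, $2N$ non-adaptive averages and a polynomial-time decoder give asymptotic consistency (Theorem~\ref{th:main}). For finite alphabets all the averages together take $O(nN)$ operations, in one pass. This is the order of the cost of reading the sample for a single call to the sum-information estimator.
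\item In the same setting, for $k\ge2$, every non-adaptive algorithm that tolerates vanishing errors in its averages needs at least $(N-k)/2$ of them (Theorem~\ref{th:lowst}).
\item For known distributions and unknown $k$, $2N$ non-adaptive expectations suffice and $2N-1$ are necessary (Theorems~\ref{th:known} and~\ref{th:low}). The upper bound extends to i.i.d.\ samples, without the assumption on densities made in \cite{R17} (Theorem~\ref{th:iid}).
\item Mutual information cannot be used in this way: a non-adaptive algorithm needs $2^{\Omega(N)}$ of its values, already for $k=2$ (Proposition~\ref{p:info}).
\end{itemize}
Our algorithm is randomized, and succeeds with probability~1 for each distribution; Remark~\ref{r:det} gives a deterministic variant. As in \cite{R17}, the guarantee for ergodic data is asymptotic, and no improvement in sample size is claimed.

\medskip\noindent{\bf Related work.}
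The information between a set and its complement is a symmetric submodular function. The number of calls in \cite{R17} can therefore be reduced to $O(kN^3)$ by splitting repeatedly with Queyranne's algorithm \cite{Q98}; see \cite{NJB05,Chan16} for clustering along these lines. Fox and Woodruff \cite{FW26} minimize such functions with $O(N^3)$ comparisons. For more special oracles, components can be found with $O(N)$ expected cut queries in a hypergraph \cite{CL26} and with $O(N\log N)$ independence queries in a matroid \cite{AR26}. All these algorithms are adaptive. By Proposition~\ref{p:info}, so is any efficient algorithm based on the information between subsets of $S$. On the statistical side, Yao \cite{Y26} proved that independence of two jointly ergodic processes cannot be tested consistently, so the assumption that $k$ is known cannot be dropped from Theorem~\ref{th:main}.

Several of our tools come from elsewhere. Hessians of the logarithm of a characteristic function, taken away from the origin, are used in independent component and subspace analysis \cite{Ye00,Th05,GVX14}. Second derivatives or differences are used to split a function into parts with disjoint variables in \cite{SV10,BW20}. Lemma~\ref{l:tilt} is a version of these observations. The cancellation of antisymmetric edge weights inside a component is the idea behind the graph sketches of \cite{AGM12}. The decoder is the decomposition of Frank and Tardos \cite{FT87}, which we analyse on inexact input; lattice reduction was applied to a different clustering problem in \cite{ZSWB22}. Access to a distribution through averages is the statistical query model of \cite{K98}. To our knowledge, the reduction of independence clustering to linearly many averages is new, as are the three lower bounds.

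\medskip\noindent{\bf Organization.}
Section~\ref{s:pre} fixes notation. Section~\ref{s:know} constructs the algorithm for known distributions and proves the first two lower bounds. Section~\ref{s:iid} treats i.i.d.\ samples. Section~\ref{s:st} contains the lower bound and the main theorem for stationary samples. Section~\ref{s:ext} lists the questions that remain.

\section{Set-up and preliminaries}\label{s:pre}
We identify $S$ with $[N]=\{1,\dots,N\}$, where $N\ge2$. A sample consists of real numbers $X^i_t$, $i\in[N]$, $t=1..n$.

\begin{definition}[Ground truth and consistency \cite{R17}]
The {\em ground-truth clustering} $\{U_1,\dots,U_k\}$ is the finest partition of $S$ into mutually independent sets, called clusters. An algorithm is {\em asymptotically consistent} if, with probability~1, its output is this partition for all sufficiently large $n$.
\end{definition}
If $A$ is independent of $S\setminus A$, then the sets $U_j\cap A$ and $U_j\setminus A$ are all mutually independent. Hence such an $A$ is a union of clusters.

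A randomized algorithm draws a {\em seed}, independently of the data. Probabilities include the seed, and algorithms are jointly measurable in the seed and the input. For $w\in\R^N$ write $w(A):=\sum_{i\in A}w_i$ and $\|w\|:=\max_i|w_i|$. The standard basis is $e_1,\dots,e_N$. Define
$$\cL:=\{w\in\R^N:\ w(U_1)=\dots=w(U_k)=0\}.$$
This space has dimension $N-k$, and $\cL^\perp$ consists of the vectors that are constant on each cluster. Also, $e_i-e_j\in\cL$ if and only if $i$ and $j$ are in the same cluster.

An {\em operation} is an arithmetic operation, a comparison, an evaluation of $\exp$, or the extraction of a binary digit. We use the following result of Lenstra, Lenstra and Lov\'asz \cite[Proposition 1.39]{LLL82}.

\medskip\noindent{\bf Simultaneous approximation.} {\em There is a polynomial-time algorithm that, given $\alpha\in\mathbb Q^N$ and a rational $\varepsilon\in(0,1)$, finds $p\in\Z^N$ and an integer $b$ such that $\|p-b\alpha\|\le\varepsilon$ and $1\le b\le2^{N(N+1)/4}\varepsilon^{-N}$.}

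\medskip
Put $Q:=2^{N^2}(4N)^N$. For a real vector $\alpha\in[-1,1]^N$, let $\mathrm{Approx}(\alpha)$ round each coordinate to a multiple of $1/(4NQ)$ by binary search, and then run this algorithm with $\varepsilon=1/(4N)$. In a number of operations polynomial in $N$, it returns $(p,b)$ with
\begin{equation}\label{eq:approx}
p\in\Z^N,\qquad b\in\{1,\dots,Q\},\qquad\|p-b\alpha\|\le\frac1{2N}.
\end{equation}
In particular, $\|p\|\le Q$, and $p_i=b\alpha_i$ whenever $\alpha_i\in\{0,1,-1\}$.

\section{Known distributions}\label{s:know}
In this section $\x_1,\dots,\x_N$ are real random variables with an arbitrary joint distribution. The algorithm may consult the following oracle once.
\begin{oracle}[\bf Expectations]
Given a list of $q$ bounded Borel functions of $(\x_1,\dots,\x_N)$, return their $q$ expectations.
\end{oracle}

Let $\psi(x):=\frac12(1+\frac{x}{1+|x|})$ and $Y_i:=\psi(\x_i)$. Since $\psi$ is injective, the vector $Y\in[0,1]^N$ has the same clusters as $S$. The construction below applies to any random vector in $[0,1]^N$.

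Let $K(\theta):=\log\E e^{\ip\theta Y}$, and let $M(\theta)$ be the Hessian of $K$. Thus $M(\theta)$ is the covariance matrix of $Y$ after its distribution is reweighted in proportion to $e^{\ip\theta Y}$.

\begin{lemma}\label{l:tilt}
If $i$ and $j$ are in different clusters, then $M_{ij}(\theta)=0$ for all $\theta$. For almost every $\theta$, the clusters are the connected components of the graph with edges $\{ij:M_{ij}(\theta)\ne0\}$.
\end{lemma}
\begin{proof}
By independence, $K$ is a sum of functions each of which depends on the coordinates of one cluster. This gives the first statement.

Join $i$ and $j$ if $M_{ij}$ is not identically zero, and let $A$ be a component of the resulting graph. It is contained in a cluster. All mixed derivatives of $K$ between $A$ and its complement vanish, and $K(0)=0$, so $K(\theta)=K(\theta_A,0)+K(0,\theta_{S\setminus A})$. The moment generating function factorizes, so $A$ is independent of $S\setminus A$. Hence $A$ is a whole cluster. Finally, $M_{ij}$ is real-analytic on $\R^N$, so it is either identically zero or nonzero almost everywhere.
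\end{proof}

The seed is $\omega=(\theta,u,v)$, uniformly distributed on $([0,1/N]^N)^3$. It determines $2N$ functions $g=(g_0,\dots,g_{2N-1})$ on $[0,1]^N$:
\begin{equation}\label{eq:g}
\begin{aligned}
g_0(y)&:=e^{\ip\theta y},\\
g_i(y)&:=y_i\,g_0(y),&&i=1..N,\\
g_{N+i}(y)&:=\bigl(u_i\ip vy-v_i\ip uy\bigr)\,g_i(y),&&i=1..N-1.
\end{aligned}
\end{equation}
They are bounded by $e$ in absolute value, and can be evaluated together in $O(N)$ operations. For $a\in\R^{2N}$ with $a_0>0$, put $\mu:=(a_1,\dots,a_N)/a_0$ and define $Z(a)\in\R^N$ by
$$Z_i(a):=\frac{a_{N+i}}{a_0}-\mu_i\bigl(u_i\ip v\mu-v_i\ip u\mu\bigr)\quad(i<N),\qquad Z_N(a):=-\sum_{i<N}Z_i(a).$$
Let $z:=Z(\E g(Y))$. Then
\begin{equation}\label{eq:z}
z_i=\sum_{j=1}^NM_{ij}(\theta)\,(u_iv_j-v_iu_j),\qquad i=1..N.
\end{equation}
For $i<N$ this follows by expanding the covariance. It then holds for $i=N$ too, because the summand is antisymmetric in $(i,j)$.

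\begin{lemma}\label{l:gen}
For every seed, $z\in\cL$. For almost every seed, $z$ lies in no proper subspace of $\cL$ spanned by integer vectors.
\end{lemma}
\begin{proof}
By \eqref{eq:z}, for every $c\in\R^N$,
\begin{equation}\label{eq:cz}
\ip cz=\sum_{i,j}(c_i-c_j)M_{ij}(\theta)\,u_iv_j.
\end{equation}
If $c\in\cL^\perp$, then every term vanishes by Lemma~\ref{l:tilt}. Hence $z\in\cL$.

Fix $\theta$ for which the second statement of Lemma~\ref{l:tilt} holds. If $c\notin\cL^\perp$, then $c_i\ne c_j$ on some edge $ij$. So \eqref{eq:cz} is a nonzero polynomial in $(u,v)$, and vanishes only on a null set. Consequently, for almost every seed, $\ip cz\ne0$ for all $c\in\Z^N\setminus\cL^\perp$ simultaneously. Every proper subspace of $\cL$ spanned by integer vectors is orthogonal to some such $c$.
\end{proof}

Call a seed {\em good} if the second statement of Lemma~\ref{l:gen} holds for it.

The algorithm CLAV (clustering from averages, Algorithm~\ref{alg}) builds a basis of $\cL$ from an approximation to $z$. It rescales the current vector so that it is close to an integer vector $p$. The sums of $p$ over the clusters are then integers of absolute value less than~1, so $p\in\cL$. It subtracts a multiple of $p$, which removes a coordinate, and repeats.

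\begin{algorithm}[h]
\caption{CLAV: cluster given $2N$ averages}\label{alg}
\begin{algorithmic}
\STATE INPUT: the seed; an estimate $\hat a$ of $\E g(Y)$; either $k$ or a threshold $\tau\ge0$.
\STATE $r^0:=Z(\hat a)$, $j:=0$
\WHILE{$r^j\ne0$ and ($j<N-k$ if $k$ is given, $\|r^j\|>\tau$ otherwise)}
\STATE $(p^{j+1},b):=\mathrm{Approx}(r^j/\|r^j\|)$
\STATE $r^{j+1}:=r^j-\|r^j\|\,p^{j+1}/b$
\STATE $j:=j+1$
\ENDWHILE
\STATE OUTPUT: the classes of the relation $i\sim i'\iff e_i-e_{i'}\in\operatorname{span}(p^1,\dots,p^j)$.
\end{algorithmic}
\end{algorithm}

Only finitely many proper subspaces of $\cL$ are spanned by integer vectors of norm at most $Q$; we include $\{0\}$ among them. Let $\delta$ be the distance from $z$ to their union, in the norm $\|\cdot\|$. If $k=N$, put $\delta:=1$. For a good seed, $\delta>0$. The algorithm does not know $\delta$.

\begin{lemma}\label{l:dec}
On every input CLAV performs a number of operations polynomial in $N$. Suppose that the seed is good and that $\eta:=\|Z(\hat a)-z\|<\delta/(4NQ)$. Then CLAV outputs the ground-truth clustering if it is given $k$, or if it is given $\tau$ with $N\eta\le\tau<\delta/2$.
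\end{lemma}
\begin{proof}
For each iteration $j$ choose a {\em pivot} $i_j$ with $|r^{j-1}_{i_j}|=\|r^{j-1}\|$. By the observation after \eqref{eq:approx}, $p^j_{i_j}=\pm b\ne0$ and $r^j_{i_j}=0$. For the same reason, $p^j$ and $r^j$ vanish wherever $r^{j-1}$ does. Thus the matrix $(p^j_{i_l})_{j,l}$ is triangular with nonzero diagonal. The vectors $p^j$ are therefore linearly independent, and there are at most $N$ iterations. The output step is linear algebra on integers of polynomial length. This proves the first statement.

We show by induction that $p^1,\dots,p^{N-k}$ are all computed and lie in $\cL$. Suppose that $p^1,\dots,p^j\in\cL$. Then $r^j=Z(\hat a)-w$ for some $w\in\operatorname{span}(p^1,\dots,p^j)$. Since $z-w\in\cL$,
\begin{equation}\label{eq:res}
|r^j(U)|\le N\eta\quad\text{for every cluster }U.
\end{equation}
If $j<N-k$, then this span is one of the subspaces in the definition of $\delta$. Hence $\|r^j\|\ge\delta-\eta>\delta/2$, and the loop continues under either stopping rule. By \eqref{eq:approx} and \eqref{eq:res}, for every cluster $U$,
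$$|p^{j+1}(U)|\le\frac{|U|}{2N}+Q\,\frac{|r^j(U)|}{\|r^j\|}\le\frac12+\frac{2QN\eta}{\delta}<1.$$
The left-hand side is an integer, so $p^{j+1}\in\cL$.

By linear independence, $p^1,\dots,p^{N-k}$ is a basis of $\cL$. So the output is correct if the loop stops at $j=N-k$, as it does when $k$ is given.

It remains to consider the threshold rule. By triangularity, a vector of $\cL$ that vanishes at all $N-k$ pivots is zero. Applying this to $e_i-e_{i'}$, we see that no cluster contains two non-pivots. The vector $r^{N-k}$ vanishes at the pivots, so each of its nonzero coordinates equals its sum over a cluster. By \eqref{eq:res}, $\|r^{N-k}\|\le N\eta\le\tau$, and the loop stops.
\end{proof}

\begin{theorem}\label{th:known}
For every joint distribution, CLAV with $\tau=0$ finds the ground-truth clustering with probability~1 from $2N$ expectations, without being given $k$.
\end{theorem}
\begin{proof}
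Apply Lemmas~\ref{l:gen} and~\ref{l:dec} with $\eta=0$.
\end{proof}

At most one of these expectations can be saved.

\begin{theorem}\label{th:low}
Suppose that an algorithm consults the oracle once, with $q$ functions, and finds the ground-truth clustering with probability~1 for every distribution on $\{0,1\}^N$. Then $q\ge2N-1$.
\end{theorem}
\begin{proof}
For a partition $P$ of $S$, let $\Delta_P$ be the set of strictly positive distributions under which the blocks of $P$ are mutually independent. It is a manifold, parametrized by a product of open simplices, one for each block. A further factorization imposes a nontrivial polynomial equation, so almost every point of $\Delta_P$ has ground truth $P$. By Fubini's theorem we can fix a seed for which, for every $P$, the algorithm outputs $P$ at almost every point of $\Delta_P$.

Let $h_1,\dots,h_q$ be the functions chosen with this seed, written as multilinear polynomials in $x_1,\dots,x_N$. Let $V:=\operatorname{span}(1,h_1,\dots,h_q)$ have dimension $d+1$, so that $d\le q$. Put $F(\pi):=(\E_\pi h_l)_{l=1..q}$. The affine hull $H$ of the range of $F$ has dimension $d$. Let $d(P)$ be the maximal rank of the differential of $F$ on $\Delta_P$.

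{\em Step 1: if $P$ has at least two blocks, then $d(P)<d$.} Otherwise $F$ is a submersion into $H$ on a nonempty open set $O\subset\Delta_P$, and $F(O)$ is open in $H$. Under a submersion, a subset of the image of positive measure has a preimage of positive measure. So the algorithm answers $P$ at almost every point of $F(O)$. But $F$ is also a submersion on the open simplex $\Delta_{\{S\}}$, which contains $O$. So the algorithm answers $\{S\}$ at almost every point of $F(O)$, a contradiction.

{\em Step 2: the partition $P_0$ into singletons has $d(P_0)=N$.} Fix $i$ and $t\in(0,1)$. Consider the positive distributions under which $x_i$ is Bernoulli($t$) and independent of the other coordinates. On them $F$ is an affine function of the law of the other coordinates, of rank less than $d$ by Step~1. Hence some nonzero $f\in V$ has mean zero under all of them. This means that $f|_{x_i=t}\equiv0$.

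The matrix of the linear map $f\mapsto f|_{x_i=t}$ on $V$ is polynomial in $t$, and has a nontrivial kernel for every $t\in(0,1)$. So it has a nontrivial kernel over the field $\R(t)$. Thus, for a basis $f_0,\dots,f_d$ of $V$, there are polynomials $c_l$, not all zero, with $\sum_lc_l(x_i)f_l(x)\equiv0$. Since the $f_l$ are linearly independent, $\sum_lc_l(t)f_l$ is a nonzero polynomial in $t$ with coefficients in $V$, and $x_i$ is a root of it. Every $x_i$ is therefore algebraic over $\R(h_1,\dots,h_q)$, and this field has transcendence degree $N$. By the Jacobian criterion for algebraic independence, the map $x\mapsto(h_l(x))_l$ has generic rank $N$. On $(0,1)^N$ this map is $F$ restricted to $\Delta_{P_0}$, parametrized by the means.

{\em Step 3: if $d(P)<d$, then merging some two blocks of $P$ increases $d(P)$.} Suppose not. Take a nonempty connected open set $O\subset\Delta_P$ on which some $d(P)$ partial derivatives of $F$ are linearly independent. At $\pi\in O$ they span the image $W_\pi$ of the differential.

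Second derivatives of $F$ within one block vanish, because $F$ is affine in the law of each block. A mixed second derivative of the product law, taken in blocks $B$ and $C$, changes only the joint law of $B\cup C$. It is therefore tangent at $\pi$ to $\Delta_{P'}$, where $P'$ merges $B$ and $C$. The image of this larger tangent space contains $W_\pi$ and has dimension at most $d(P')\le d(P)$, so it equals $W_\pi$. Thus all second derivatives of $F$ at $\pi$ lie in $W_\pi$.

It follows that every derivative of the exterior product of the chosen partial derivatives is a multiple of that product. Hence $W_\pi$ is constant on $O$, and $F(O)$ lies in an affine subspace of dimension $d(P)$. Since $F$ is polynomial in the parameters, it maps the whole closure of $\Delta_P$ into this subspace. The closure contains all point masses, whose images affinely span $H$. So $d(P)=d$, a contradiction.

Starting from $P_0$, Steps~1 and~3 give $N-1$ successive merges, each of which increases the rank. By Step~2, $q\ge d\ge N+(N-1)$.
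\end{proof}

The next statement shows that the change from information to expectations is needed for non-adaptivity.

\begin{proposition}\label{p:info}
Let $N=3m$ with $m\ge2$. Suppose that an algorithm chooses $q$ subsets of $S$ in advance, is told their exact Shannon entropies, and succeeds with probability at least $2/3$ for every distribution on $\{0,1\}^N$ with two clusters. Then $q\ge\frac16\binom{2m}m$.
\end{proposition}
\begin{proof}
Split $S$ uniformly at random into sets $A,B,C$ of size $m$. Let the bits in $B$ be independent and fair, and let every bit in $A$ equal their parity. Independently of these, let the bits in $C$ be uniform subject to even parity. The clusters are $A\cup B$ and $C$. The entropy of $J\subset S$, in bits, is
$$|J\setminus A|+\chi-\chi\,\mathbb I\{B\subset J\}-\mathbb I\{C\subset J\},\qquad\chi:=\mathbb I\{J\cap A\ne\varnothing\}.$$
Exchanging $B$ and $C$ changes the clustering. It can change this entropy only if $J$ misses $A$ and contains $B$ or $C$. Conditioning on $A\cup B$, respectively on $A\cup C$, shows that for a fixed $J$ this has probability at most $2/\binom{2m}m$. If it happens for none of the $q$ sets, then two equally likely instances with different clusterings give the same answers. So the probability of error is at least $\frac12\bigl(1-2q/\binom{2m}m\bigr)$, and the bound follows.
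\end{proof}
The mutual information between disjoint subsets of $S$ is a linear combination of at most $N+1$ entropies, so $2^{\Omega(N)}$ non-adaptive values of it are needed. The same holds for exact values of the sum-information of \cite{R17} with quantization by product grids, since on binary i.i.d.\ series it is a constant multiple of the mutual information.

\section{I.I.D.\ sampling}\label{s:iid}
Now let the vectors $(X^1_t,\dots,X^N_t)$, $t=1..n$, be i.i.d. Put $Y_t:=(\psi(X^i_t))_{i=1..N}$ and $\hat a_n:=\frac1n\sum_{t=1}^ng(Y_t)$.

\begin{theorem}\label{th:iid}
For every distribution, CLAV with input $\hat a_n$ and $\tau=n^{-1/3}$ is asymptotically consistent under i.i.d.\ sampling, with $k$ unknown.
\end{theorem}
\begin{proof}
Fix a good seed and let $a:=\E g(Y_1)$. By Hoeffding's inequality, the probability that $\|\hat a_n-a\|>\varepsilon$ is at most $4N\exp(-n\varepsilon^2/(2e^2))$. By the Borel--Cantelli lemma, almost surely $\|\hat a_n-a\|\le n^{-2/5}$ for all large $n$. The map $Z$ is smooth near $a$, because $a_0\ge1$. So $\eta=O(n^{-2/5})$, and the conditions of Lemma~\ref{l:dec} hold for all large $n$.
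\end{proof}

\begin{remark}[\bf Clustering with a matrix]\label{r:mat}
With $O(N^2)$ averages one can estimate all of $M(\theta)$ and avoid lattice reduction. By Lemma~\ref{l:tilt}, for almost every $\theta$ there is $\gamma>0$ such that the entries with $|M_{ij}(\theta)|\ge\gamma$ connect each cluster. If all estimation errors are below $\gamma/2$, then single linkage with similarities $|\hat M_{ij}|$, stopped at $k$ clusters, is correct. By Hoeffding's inequality, $O(\gamma^{-2}\log(N/\beta))$ i.i.d.\ observations ensure this with probability $1-\beta$. So a classical matrix method does solve the general problem, once the observations are reweighted.
\end{remark}

\section{Stationary sampling}\label{s:st}
From now on $X_t=(X^1_t,\dots,X^N_t)$ is a jointly stationary ergodic process, and independence refers to entire time series. Averages still converge, but at no guaranteed rate. The threshold rule is therefore unavailable, and we give the algorithm $k$ instead.

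\subsection{Preliminaries: averages of stationary ergodic processes}
Extend the process to all $t\in\Z$. Call a function of the past $(X_s)_{s\le0}$ a {\em statistic} if it is a uniform limit of bounded Borel functions of finitely many observations. By the ergodic theorem, the expectation of a statistic is estimated consistently by a time average of its finite approximations.

\begin{definition}[Stable algorithms]\label{d:st}
A {\em $q$-average algorithm} uses its seed to choose a vector $G$ of $q$ statistics and a decoder from $\R^q$ to partitions of $S$. It is {\em stable} for a process distribution $\rho$ if, for almost every seed, the decoder outputs the ground-truth clustering on some neighbourhood of $\E_\rho G$.
\end{definition}
Equivalently, the decoder is eventually correct along every sequence that converges to $\E_\rho G$. This plays the role of the fickle oracle of \cite{R17}: the estimation errors vanish, but are otherwise adversarial. Some such requirement is needed for the count $q$ to be meaningful, since the digits of one exact empirical average could store a whole table of frequencies.

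We next reduce time series to bounded random variables. Let $\beta_j(x)$ be the $j$th binary digit of $\psi(x)$. List the pairs $(s,j)$ with $s\ge0$ and $j\ge1$ in order of increasing $s+j$, as $(s_r,j_r)_{r\ge1}$. Note that $s_r<r$. Define
\begin{equation}\label{eq:code}
Y^i_t:=\sum_{r=1}^\infty3^{-r}\beta_{j_r}(X^i_{t-s_r})\in[0,1],\qquad Y_t:=(Y^1_t,\dots,Y^N_t).
\end{equation}

\begin{lemma}\label{l:code}
The random variables $Y^1_0,\dots,Y^N_0$ have the same ground-truth clustering as the time series $\x_1,\dots,\x_N$.
\end{lemma}
\begin{proof}
A ternary expansion with digits $0$ and $1$ is unique, so $Y^i_0$ generates the same $\sigma$-algebra as $(X^i_s)_{s\le0}$. Groups of series are mutually independent if and only if their restrictions to every finite time window are. By stationarity, any such window can be moved into $(-\infty,0]$.
\end{proof}

\subsection{Impossibility results}
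Theorem~\ref{th:low} does not carry over to time series, since a statistic may now combine observations made at different times. For example, for i.i.d.\ data every polynomial in the one-step probabilities is the expectation of one statistic. We prove a linear lower bound using series that share a hidden phase of period two.

\begin{theorem}\label{th:lowst}
Let $k\ge2$. If a $q$-average algorithm is stable for every jointly stationary ergodic binary process with $k$ clusters, then $q\ge(N-k)/2$.
\end{theorem}
\begin{proof}
Suppose that $q<(N-k)/2$, so that $m:=N-k+1\ge2q+2$. There is more than one partition into $k$ blocks, so $q\ge1$. On binary sequences statistics are continuous, and so their expectations are continuous in the weak topology. We use the standard fact that mixing laws are weakly dense among the stationary laws on a finite alphabet. (Add a small multiple of the uniform i.i.d.\ law, normalize, and take a Markov approximation of high order.)

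{\em Step 1: a countable family of processes.} Let $T$ be the shift, and let $\cM$ be the set of $T^2$-invariant laws on $\{0,1\}^\Z$. The shift acts on $\cM$ as an involution. The condition $T\nu\ne\nu$ defines an open dense subset of $\cM$. Applying the fact above to consecutive pairs of symbols, we get a countable dense set $\cM_0\subset\cM$ of $T^2$-mixing laws with $T\nu\ne\nu$.

For $\nu\in\cM^m$, let $\rho_\nu$ be the stationary law under which the first $m$ series have distribution
$$\tfrac12\bigl(\nu_1\otimes\dots\otimes\nu_m+T\nu_1\otimes\dots\otimes T\nu_m\bigr)$$
and the remaining $k-1$ series are identically zero. Let $\nu\in\cM_0^m$. Then $\bigotimes_j\nu_j$ is $T^2$-ergodic, and hence $\rho_\nu$ is ergodic. For $i<j\le m$, the joint law of series $i$ and $j$ differs from the product of its marginals by $\frac14(\nu_i-T\nu_i)\otimes(\nu_j-T\nu_j)\ne0$. So the ground truth of $\rho_\nu$ is $P_*:=\{[m],\{m+1\},\dots,\{N\}\}$, which has $k$ blocks.

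For each partition $P$ into $k$ blocks, fix a countable dense subset of the ergodic laws with ground truth $P$. Its closure contains every stationary law under which the blocks of $P$ are mutually independent. Indeed, among the stationary laws of one block, those with all covariances $\operatorname{Cov}(X^i_0,X^j_0)$ nonzero form an open set. This set is dense: if we mix in, with weight $t$, a law under which all the series equal one fair i.i.d.\ sequence, then each covariance is a nonzero polynomial in $t$. So the law of each block can be approximated by mixing laws with a single cluster, and a product of mixing laws is ergodic.

Fix a seed for which the neighbourhood condition of Definition~\ref{d:st} holds at all of these countably many laws, including the $\rho_\nu$ with $\nu\in\cM_0^m$. Let $\lambda$ be a stationary law under which the blocks of some $k$-block partition $P\ne P_*$ are mutually independent. Then
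\begin{equation}\label{eq:sep}
\E_{\rho_\nu}G\ne\E_\lambda G\qquad\text{for all }\nu\in\cM_0^m.
\end{equation}
This is because the decoder equals $P_*$ near the left-hand side, while the right-hand side is a limit of points at which it equals $P$. We shall contradict \eqref{eq:sep}.

{\em Step 2: reduction to a finite set.} Replace $G$ by $(G+G\circ T)/2$, which changes no stationary expectation, and set the last $k-1$ series to zero. For $\nu\in\cM^m$ put $\Phi(\nu):=\int G\,d\bigotimes_j\nu_j$. This map is continuous and affine in each $\nu_j$. It is unchanged when $T$ is applied to all the $\nu_j$ at once, and so $\Phi(\nu)=\E_{\rho_\nu}G$.

Let $H$ be the affine hull of the range of $\Phi$, of dimension $d\le q$. The space $V:=\operatorname{span}(1,\Phi_1,\dots,\Phi_q)$ of functions on $\cM^m$ has dimension $d+1$. Choose a finite set $E\subset\cM$ with $TE=E$ such that restriction to $E^m$ is injective on $V$. From now on regard $V$ as a space of functions on $E^m$.

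Let $s:=|E|$. Choose a basis $\phi_1,\dots,\phi_s$ of $\R^E$ in which each function is even or odd under $T$. For $\alpha\in[s]^m$ let $\phi_\alpha:=\bigotimes_j\phi_{\alpha_j}$. For $J\subset[m]$ put $w_J(\alpha):=\sum_{j\in J}\alpha_js^j$. The weights $w_{[m]}(\alpha)$ are all distinct. By Gaussian elimination, $V$ has a basis
$$f_l=\phi_{\alpha^l}+(\text{terms of smaller weight}),\qquad l=0..d,$$
in which $\alpha^0,\dots,\alpha^d$ are distinct.

{\em Step 3: choosing a split.} There is a set $D\subset[m]$ of $q$ coordinates on which the $\alpha^l$ are still distinct. To find it, add coordinates one at a time, each increasing the number of distinct restrictions, and pad the set if necessary. There are at least $q+2>d+1$ coordinates outside $D$. To each of them assign the vector in $\mathbb F_2^{d+1}$ that records for which $l$ the factor $\phi_{\alpha^l_j}$ is odd. These vectors are linearly dependent. So there is a nonempty $C\subset[m]\setminus D$ in which every $\phi_{\alpha^l}$ has an even number of odd factors. Put $B:=[m]\setminus C\supset D$.

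For $\pi=(\pi_j)_{j\in C}$ with $\pi_j\in\R^E$, let $\sigma_\pi:=\frac12(\bigotimes_j\pi_j+\bigotimes_jT\pi_j)$, a signed measure on $E^C$. Let $R_\pi f$ be the function on $E^B$ obtained by integrating the $C$-coordinates of $f$ against $\sigma_\pi$. If $\phi_\alpha$ has an even number of odd factors in $C$, then
$$R_\pi\phi_\alpha=\phi_{\alpha|B}\prod_{j\in C}\ip{\pi_j}{\phi_{\alpha_j}};$$
otherwise $R_\pi\phi_\alpha=0$.

We claim that $R_\pi$ is injective on $V$ for some probability vectors $\pi_j$. Consider the square matrix whose $(l,l')$ entry is the coefficient of $\phi_{\alpha^{l'}|B}$ in $R_\pi f_l$. For $\xi>0$, choose $\pi_j$ so that $\ip{\pi_j}{\phi_i}=\xi^{is^j}$ for all $i\in[s]$. Multiply column $l'$ by $\xi^{w_B(\alpha^{l'})}$ and divide row $l$ by $\xi^{w_{[m]}(\alpha^l)}$. The leading term of $f_l$ now contributes $1$ to the diagonal entry and nothing to the others, since the restrictions $\alpha^l|B$ are distinct. Every other contribution is a constant times a negative power of $\xi$. Hence the rescaled matrix tends to the identity as $\xi\to\infty$.

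The determinant of the original matrix is therefore a nonzero polynomial in $\pi$, and so it is nonzero at some positive vectors. It is homogeneous in each $\pi_j$, so these vectors can be normalized. This proves the claim. Fix such a $\pi$.

{\em Step 4: two processes with the same averages.} For a probability distribution $\kappa$ on $E^B$ that is invariant under the simultaneous action of $T$, define
$$\lambda_\kappa:=\sum_{\nu\in E^m}\kappa(\nu_B)\,\sigma_\pi(\nu_C)\bigotimes_{j=1}^m\nu_j,$$
again with the last $k-1$ series equal to zero. This law is stationary. Under it the $k$ sets $C$, $B\cup\{m+1\}$, $\{m+2\},\dots,\{N\}$ are mutually independent, and they form a partition different from $P_*$.

The map $\kappa\mapsto\E_{\lambda_\kappa}G$ is affine, with values in $H$. Suppose that its range lay in a proper affine subspace of $H$. Then for some nonzero $f\in V$, the function $R_\pi f$ would have mean zero under every invariant $\kappa$. This function is itself $T$-invariant, so it would be zero, contrary to Step~3. Hence the range affinely spans $H$. The uniform distribution $\kappa_0$ is in the relative interior of the set of invariant distributions. So the range contains a neighbourhood of $\E_{\lambda_{\kappa_0}}G$ in $H$.

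Finally, $\lambda_{\kappa_0}=\rho_{\nu^*}$, where $\nu^*_j$ is the uniform mixture of the elements of $E$ for $j\in B$, and their $\pi_j$-mixture for $j\in C$. Here we use that the uniform mixture is $T$-invariant. For $\nu\in\cM_0^m$ close enough to $\nu^*$, the point $\E_{\rho_\nu}G=\Phi(\nu)\in H$ lies in the neighbourhood just found. It thus equals $\E_{\lambda_\kappa}G$ for some $\kappa$, contradicting \eqref{eq:sep}.
\end{proof}

\subsection{Clustering with the number of clusters known}
Fix integers $1\le\ell_t\le t$ that tend to infinity, as slowly as desired. Let $\hat Y_t$ be obtained from \eqref{eq:code} by keeping the terms with $r\le\ell_t$. Since $s_r<r$, it depends only on $X_1,\dots,X_t$, and $\|\hat Y_t-Y_t\|\le3^{-\ell_t}$.

For a finite alphabet $\{0,\dots,A-1\}$ there is a simpler code: take $\hat Y_0:=0$ and $\hat Y_t:=(X_t+\hat Y_{t-1})/(A+1)$. This is within $(A+1)^{-t}$ of $Y_t:=\sum_{s\ge0}(A+1)^{-s-1}X_{t-s}$. The digit $A$ never occurs in this expansion, so it is unique, and Lemma~\ref{l:code} holds for this $Y_t$ as well.

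In either case, the algorithm draws the seed once and maintains
$$\hat a_n:=\frac1n\sum_{t=1}^ng(\hat Y_t)\in\R^{2N},$$
with $g$ given by \eqref{eq:g}. When a clustering is requested, it runs CLAV on $\hat a_n$ and $k$.

\begin{theorem}\label{th:main}
For every jointly stationary ergodic real-valued process with $k$ clusters, this algorithm is stable and asymptotically consistent. It uses the data only through $2N$ averages, which are chosen in advance and do not depend on $k$. Updating them at time $t$ takes $O(N\ell_t)$ operations, or $O(N)$ for a finite alphabet. The clustering is computed from them in a number of operations bounded by a polynomial in $N$ that does not depend on $k$ or $n$.
\end{theorem}
\begin{proof}
Apply the construction of Section~\ref{s:know} to the vector $Y_0$. By Lemma~\ref{l:code}, its clusters are the ones we seek. By Lemma~\ref{l:gen}, almost every seed is good; fix such a seed. Since $g$ is uniformly continuous, $G:=g(Y_0)$ is a vector of $2N$ statistics. Let $a:=\E G$. The map $Z$ is continuous at $a$, because $a_0\ge1$. Hence $\|Z(\hat a)-z\|<\delta/(4NQ)$ for all $\hat a$ in a neighbourhood of $a$. By Lemma~\ref{l:dec}, CLAV is correct on this neighbourhood. This proves stability.

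The process $(Y_t)$ is a stationary coding of an ergodic process. By the ergodic theorem, $\frac1n\sum_{t=1}^ng(Y_t)\to a$ almost surely. Also $g(\hat Y_t)-g(Y_t)\to0$, and so $\hat a_n\to a$ almost surely. The output is therefore correct for all large $n$. By Fubini's theorem, this has probability~1 jointly over the seed and the data.

Computing $\hat Y_t$ takes $O(N\ell_t)$ operations, or $O(N)$ with the recursive code, and evaluating $g$ takes $O(N)$. The cost of decoding is given by Lemma~\ref{l:dec}.
\end{proof}

Together, Theorems~\ref{th:lowst} and~\ref{th:main} show that for $2\le k\le N/2$ the least number of averages used by a stable algorithm lies between $N/4$ and $2N$.

\begin{remark}[\bf A deterministic variant]\label{r:det}
Randomness can be avoided by using $2NJ_n$ averages, where $J_n\to\infty$ arbitrarily slowly. Fix a dense sequence of seeds. Let $z^j$ be the vector $z$ for the $j$th seed, and $\hat z^j_n$ its estimate. By \eqref{eq:cz}, Lemma~\ref{l:tilt} and continuity in the seed, a vector orthogonal to all the $z^j$ belongs to $\cL^\perp$. So the $z^j$ span $\cL$. The estimates are uniformly bounded, and hence $\sum_{j\le J_n}2^{-j}\hat z^j_n(\hat z^j_n)^\top$ converges almost surely to a positive semidefinite matrix with kernel $\cL^\perp$. The projector onto the eigenvectors of its $k$ smallest eigenvalues then converges to the projector onto $\cL^\perp$. The entries of the latter are $1/|U|$ within a cluster $U$ and $0$ between clusters. Comparing the entries with $1/(2N)$ gives an asymptotically consistent algorithm, which is still non-adaptive.
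\end{remark}

\section{Generalizations, future work}\label{s:ext}
We have bounded the number of fixed averages that determine the independence structure of a process. Several questions are left open.

\medskip\noindent{\bf Other kinds of data.}
The upper bound uses only an injective Borel encoding of each object into $[0,1]$ and consistent estimates of $2N$ expectations. It therefore holds for series with values in any standard Borel space. Whenever the averages converge almost surely at a known rate, the threshold rule of Lemma~\ref{l:dec} removes the need to know $k$.

\medskip\noindent{\bf Performance guarantees.}
The accuracy required in Lemma~\ref{l:dec} is exponentially small in $N^2$, and may be smaller still because of $\delta$. So CLAV may need very long samples. The matrix method of Remark~\ref{r:mat}, which by Lemma~\ref{l:code} is also consistent for ergodic data, needs only accuracy of order $\gamma$ but uses quadratically many averages. For a parity constraint on many bits, $\gamma$ itself is exponentially small. The trade-off between the number of averages and their accuracy is not known.

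\medskip\noindent{\bf Complexity.}
For known distributions it remains to decide between $2N-1$ and $2N$ when $N\ge3$. For ergodic sampling with fixed $k$, our bounds differ asymptotically by a factor of four, and they are further apart when $k$ is close to $N$. Theorems~\ref{th:low} and~\ref{th:lowst} concern averages chosen in advance and success with probability~1. We do not know whether adaptivity, or a small probability of error, allows $o(N)$ averages.

\end{document}
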